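# A COMPLEXITY DICHOTOMY FOR LOCAL MINIMIZATION OF VAR–CVAR COMBINATIONS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

**Abstract** Let ρ be a fixed rational linear combination of the mean and of finitely many value-at-risk (VaR) and conditional value-at-risk (CVaR) terms. We consider portfolios in a polytope and equally likely scenarios in general position, with at least a constant (depending on ρ) times as many scenarios as assets. We show that the local minimizers of ρ are fixpoints of CVaR problems, and we determine the complexity of finding one that is no worse than a given portfolio. If ρ has at most one VaR term and no negative CVaR coefficient, one linear program per scenario suffices. In every other case the problem is PLS-complete, and descent along line segments may need exponentially many steps.

**Keywords:** Value-at-Risk, Conditional Value-at-Risk, Portfolio optimization, Local search, PLS-completeness

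## Introduction

For a random cost $Y$ with distribution function $F$ and a level $0<\alpha<1$, let

$$\mathrm{VaR}_\alpha(Y)=\min\{u:F(u)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(Y)=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}_u(Y)\,du .$$

Pflug (2000) proved that CVaR is convex. In his Proposition 5 he described the local minimizers of the nonconvex VaR as fixpoints of linear programs, and he proposed to compute them on this basis. We extend the description to all functionals

$$\rho(Y)=\gamma_0\,\mathbb E(Y)+\sum_{\alpha}\big[\theta_\alpha\mathrm{VaR}_\alpha(Y)+\gamma_\alpha\mathrm{CVaR}_\alpha(Y)\big],\tag{1}$$

and we decide for which of them the fixpoints can be computed efficiently. The sum runs over finitely many rational levels in $(0,1)$, and the coefficients are rational numbers of either sign.

Let $X\subseteq\{x\in\mathbb R^d:x\ge0,\ x^T\mathbb 1=1\}$ be a polytope of portfolios, given by linear inequalities. Let $\xi^1,\dots,\xi^N$ be equally likely return vectors, with losses $L_i(x)=-x^T\xi^i$. We write $\rho(x)$ for the value of (1) at this loss distribution.

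**Definition.** A *tie group* at $x$ is a maximal set of scenarios with equal loss at $x$. Choose one member $j$ of each group, and form the differences $L_i-L_j$ for its other members $i$. The data are in *general position* if, for every $x\in X$, all these differences together are linearly independent on the smallest face of $X$ containing $x$.

In general position a tie group has at most $d$ members. For fixed $X$, general position holds almost surely if the returns have a joint density (see Proposition 1).

The problem $\mathrm{LOC}(\rho)$ is the following. We are given $X$, a portfolio $x^0\in X$, and $N\ge Cd$ scenarios in general position, all rational. The constant $C=C(\rho)$ is fixed in section 1. We have to find a local minimizer $x$ of $\rho$ on $X$ with $\rho(x)\le\rho(x^0)$.

**Theorem.** Let $\rho$ be given by (1).

(i) Suppose that $\gamma_\alpha\ge0$ for all levels $\alpha$ and that at most one $\theta_\alpha$ is nonzero. Then $\mathrm{LOC}(\rho)$ is solved by at most $N$ linear programs with lexicographic tie-breaking, hence in polynomial time.

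(ii) In every other case $\mathrm{LOC}(\rho)$ is PLS-complete. Moreover, for each $n$ there is an instance of size polynomial in $n$ in which every polygonal path in $\{x\in X:\rho(x)\le\rho(x^0)\}$ from $x^0$ to a local minimizer has at least $2^n/N^2$ segments.

PLS is the class of local search problems of Johnson, Papadimitriou and Yannakakis (1988). General position is treated as a promise: the instances that satisfy it reduce to a problem in PLS, and every problem in PLS reduces to such instances. The proof of (ii) uses the constraints of $X$ and the portfolio $x^0$. We make no hardness claim without them.

For example, $\mathrm{VaR}_{0.95}$ and $\mathrm{VaR}_{0.99}$ fall under (i), but their average falls under (ii). So do the interquantile range and the range value-at-risk of Cont, Deguest and Scandolo (2010). A GlueVaR measure (Belles-Sampera, Guillén and Santolino (2014)) falls under (i) exactly if its two CVaR coefficients are nonnegative.

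Global VaR optimization is NP-hard (Benati and Rizzi (2007)). Local methods for a single quantile are due to Larsen, Mausser and Uryasev (2002), Wozabal (2012), Wang et al. (2023) and Li, Jiang and Jiang (2026), among others. The last paper also characterizes local minimizers by scenario subproblems. The closest precursor of (i) is Matoušek (1995). He showed that a basis of a nondegenerate linear program with $k$ violated constraints is a neighbor of one with $k-1$. For VaR alone his argument leads to some local minimizer, without comparison with $x^0$. Hardness results for local optimality in other continuous problems are given by Ahmadi and Zhang (2022) and Kontogiannis, Panageas and Pollatos (2026). The main contribution here is part (ii), together with the fact that the two parts exhaust the family (1).

## 1. LOCAL MINIMIZERS AS FIXPOINTS

Order the losses as $L_{[1]}\le\dots\le L_{[N]}$. Then

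$$\rho(x)=\sum_{r=1}^N w_rL_{[r]}(x),$$

where the weights are constant between the positions $m_\alpha=\lceil\alpha N\rceil$. Around $m=m_\alpha$ they read

$$\dots,a,a,w_m,b,b,\dots\qquad\text{with}\quad b-a=\frac{\gamma_\alpha}{(1-\alpha)N}.\tag{2}$$

The number $w_m-\theta_\alpha$ lies between $a$ and $b$, and it equals $a$ if $\alpha N$ is an integer. We have $|a|,|b|\le C_0/N$ with $C_0=|\gamma_0|+\sum_\alpha|\gamma_\alpha|/(1-\alpha)$.

We choose $C$ so large that $N\ge Cd$ has two consequences. First, the numbers $0$, $N+1$ and $m_\alpha$ differ from each other by more than $d+1$. Second,

$$|\theta_\alpha|>4C_0d/N\qquad\text{whenever }\theta_\alpha\ne0.\tag{3}$$

**Proposition 1.** The shifted losses $L_i+\varepsilon_i$ are in general position for all $(\varepsilon_1,\dots,\varepsilon_N)$ outside finitely many hyperplanes. For rational data one may take $\varepsilon_i=\varepsilon^i$ with any $0<\varepsilon\le\varepsilon_0$, where $\log(1/\varepsilon_0)$ is a polynomial in the input length.

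**Proof.** Suppose that general position fails at $x$, with smallest face $F$. Then some vector $u\ne0$ sums to zero on each tie group and makes $\sum u_iL_i$ equal to a constant $u_0$ on $F$. Fix one such $u$ for each face and each partition of the scenarios that admits one. The ties at $x$ give $u_0+\sum u_i\varepsilon_i=0$, which proves the first claim.

By Cramer's rule, $u_0,\dots,u_N$ may be taken to be integers of polynomial length. The nonzero polynomial $u_0+\sum u_i\varepsilon^i$ has no positive root below $1/(1+\max_{i\ge0}|u_i|)$. □

Call $r$ a *descent* if $w_r>w_{r+1}$. The descents cut the positions into runs on which $w$ is nondecreasing. Suppose that $L_{[r]}(x)<L_{[r+1]}(x)$ at every descent. Then each run is occupied by a definite set of scenarios. Freeze these sets, and let $\rho_x(y)$ be obtained by sorting the losses at $y$ within each set and applying the weights of its run.

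The function $\rho_x$ is a linear function plus a nonnegative combination of CVaRs of subsamples. It is therefore convex, and its minimization is a linear program (Rockafellar and Uryasev (2000)).

**Proposition 2 (the fixpoint property).** Let the data be in general position and $N\ge Cd$. Then $x$ is a local minimizer of $\rho$ if and only if it has no tie at a descent and solves

$$\left\|\begin{array}{l}\text{Minimize (in }y)\quad\rho_x(y)\\ \text{subject to}\quad y\in X.\end{array}\right.\tag{4}$$

**Proof.** If there is no tie at a descent, then $\rho=\rho_x$ near $x$, and the claim follows from convexity.

Now let a tie group $G$ occupy the positions $p,\dots,q$, and let $\bar w$ be their mean weight. By general position, for each $i\in G$ there is a direction $u^i$, parallel to the smallest face containing $x$, with the following property. Along $u^i$, the loss $L_i$ rises at unit rate relative to the rest of $G$, and all other ties persist. Taking the last of these directions to be minus the sum of the others, we have $\sum_{i\in G}u^i=0$.

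Let $\ell$ be the linear function that gives every scenario the mean weight of its tie group. The derivatives of $\rho$ along $u^i$ and $-u^i$ are

$$\ell(u^i)+w_q-\bar w\qquad\text{and}\qquad-\ell(u^i)+\bar w-w_p .$$

Summing over $i$, we see that one of the directions $\pm u^i$ decreases $\rho$ unless

$$w_p\le\bar w\le w_q.\tag{5}$$

Suppose that $G$ contains both positions of a descent. Its weights are then part of one pattern (2).

- If $\theta_\alpha=0$, they are nonincreasing and not constant, so $w_q<\bar w$.
- If $\theta_\alpha>0$, then $p\le m<q$, and (3) gives $\bar w>b=w_q$.
- If $\theta_\alpha<0$, then $p<m\le q$, and (3) gives $\bar w<a=w_p$.

In each case (5) fails. □

The condition on ties is missing from the converse part of Proposition 5 in Pflug (2000), and it is needed there. Take $L_1=x_1$, $L_2=x_2$ and $\alpha=1/2$, with an inactive return constraint. His program $P(1/2,\emptyset)$ minimizes $a+[x_1-a]^++[x_2-a]^+$ subject to $a\le1/2$. Its only solution is $x=(1/2,1/2)$, $a=1/2$. This is a fixpoint in his sense, but it maximizes $\mathrm{VaR}_\alpha=\min(x_1,x_2)$.

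**Proposition 3.** $\mathrm{LOC}(\rho)$ lies in PLS.

**Proof.** On the part of $X$ where the losses have a given weak order, $\rho$ is linear. As feasible solutions take the permutations for which this part is nonempty and has minimum at most $\rho(x^0)$. The cost is this minimum, suitably scaled and rounded to an integer. An ordering of the losses at $x^0$ is a feasible start.

Given a permutation, compute a point $x$ attaining its minimum. If $x$ is not a local minimizer, we find a direction of decrease in polynomial time. It is one of the $\pm u^i$ above, or it points to a solution of (4). The order of the losses after a small step in this direction is a permutation of lower cost. □

## 2. THE TRACTABLE COMBINATIONS

**Proposition 4.** Part (i) of the Theorem holds.

**Proof.** If there is no VaR term, $\rho$ is convex and one linear program suffices. Otherwise let $m$ be the position of the VaR term. Replacing $L$ by $-L$ and $w_r$ by $-w_{N+1-r}$ leaves $\rho$ unchanged, so we may assume that $w_m$ exceeds its neighbors. Put

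$$\theta=w_m-w_{m-1},\qquad\gamma=w_{m+1}-w_{m-1}\ge0,\qquad k=N-m .$$

By (3), $\theta>\gamma d$. Subtract $\theta$ from $w_m$, and $\gamma$ from all later weights. The resulting sequence $w'$ is nondecreasing, and it is constant on $m-d,\dots,m+d$. The function

$$H(x,t)=\sum_rw'_rL_{[r]}(x)+(\theta+\gamma k)t+\gamma\sum_i[L_i(x)-t]^+$$

is convex and piecewise linear. It equals $\rho(x)$ at $t=L_{[m]}(x)$ and increases strictly in $t$ from there on.

For a nonempty set $Q$ of scenarios consider

$$P(Q)\left\|\begin{array}{l}\text{Minimize (in }x\text{ and }t)\quad H(x,t)\\ \text{subject to}\\ L_i(x)\le t\qquad i\in Q\\ x\in X.\end{array}\right.$$

Let $z(Q)$ be the lexicographic minimum of the vector $(H,t,x)$ over its feasible set. In this order $z$ is monotone in $Q$.

We maintain two sets $Q\subset S$ with $|S|\ge m$. Either $Q$ is empty, or fewer than $m$ losses are at most $t$ at the solution of $P(Q)$. Initially $Q=\emptyset$, and $S$ consists of $m$ smallest losses at $x^0$.

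In each step choose $j\in S\setminus Q$, compute the solution $(x,t)$ of $P(Q\cup\{j\})$, and put $T=\{i:L_i(x)\le t\}$.

- If $|T|<m$, add $j$ to $Q$.
- If $|T|=m$, stop.
- If $|T|>m$ and at least $m$ losses are below $t$, replace $S$ by $Q\cup\{i:L_i(x)<t\}$.
- Otherwise replace $S$ by $T\setminus\{j\}$.

We claim that in the last two cases the new set $S$ satisfies

$$z(S)<z(Q\cup\{j\}).\tag{6}$$

Let $D(u)$ be the derivative of $(H,t,x)$ at $(x,t)$ in the direction $u$. Some direction $u$ that is feasible for the constraints of $Q$ has $D(u)<0$ lexicographically. If $Q\neq\emptyset$, take the direction towards the solution of $P(Q)$, which differs from $(x,t)$. If $Q=\emptyset$, lower $t$. At most $k+d$ losses are $\ge t$, so $H$ changes at a rate of at most $-\theta+\gamma d<0$.

In the third case $u$ is feasible for the new $S$, and (6) follows.

In the fourth case the group $G=\{i:L_i(x)=t\}$ occupies the positions $m$ and $m+1$, so $w'$ is constant on its positions. By general position, for $i\in G$ there is a direction $u^i$ in $(x,t)$, parallel to the smallest face containing $x$, which raises $L_i-t$ at unit rate. It can be chosen to keep $L_{i'}-t$ fixed for the other $i'\in G$ and to preserve all ties outside $G$. Write

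$$u=u'+\sum_{i\in G}v_iu^i,$$

where $v_i$ is the rate of change of $L_i-t$ along $u$. Near $(x,t)$, the nonlinear part of $H$ consists of the terms $\gamma[L_i-t]^+$ for $i\in G$, and of functions of the differences within the other tie groups. Therefore

$$D(u)=D(u')+\sum_{i\in G}D(v_iu^i).$$

Each direction on the right, except $v_ju^j$, is feasible for $P(Q\cup\{j\})$ and so has a nonnegative derivative. Hence $j\in G$ and $D(v_ju^j)<0$. This direction is feasible for $T\setminus\{j\}$, which proves (6).

Thus $Q$ only grows, and $z(S)$ never increases. A chosen scenario $j$ either stays in $Q$ or, by (6), never belongs to $S$ again. Since $|Q|<m\le|S|$, a choice is always possible. So the procedure stops after at most $N$ steps.

When it stops, $(x,t)$ also solves $P(T)$, and $t=L_{[m]}(x)<L_{[m+1]}(x)$. For $y\in X$ near $x$ we get

$$\rho(y)=H\big(y,\max_{i\in T}L_i(y)\big)\ge H(x,t)=\rho(x).$$

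Finally, $H(x,t)$ is at most the optimal value for the initial set $S$, which is at most $\rho(x^0)$. □

## 3. THE HARD COMBINATIONS

We reduce from the problem FLIP, which is PLS-complete (Johnson, Papadimitriou and Yannakakis (1988)). A Boolean circuit computes a nonnegative integer $\psi(v)$ for $v\in\{0,1\}^n$. A *solution* is a vector $v$ whose value cannot be lowered by changing one bit.

For every other $v$, let $j(v)$ be the index of an improving bit, chosen by a polynomial-time rule. We may assume that $v^0=0$ is not a solution.

The construction keeps two copies of $v$, each of which holds the state while the other is changed. Two alternating copies also occur in the reductions of Schäffer and Yannakakis (1991).

### 3.1 CONFIGURATIONS AND MOVES

There are red and blue *tokens*. Each color has data tokens $(i,\beta)$ and clock tokens $[0]$ and $[i,\beta]$, where $1\le i\le n$ and $\beta\in\{0,1\}$. The red *word* $R(v,k)$ consists of the red data tokens $(i,v_i)$ and the red clock token $k$. Blue words $B(v,k)$ are defined in the same way.

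Given any $v$ and $j$, let $v'$ be $v$ with bit $j$ changed, and let $k=[j,v_j]$. We pass from $v$ to $v'$ through the following *configurations*, each with $2n+2$ tokens.

| | $S_0$ | $S_1$ | $S_2$ | $S_3$ | $S_4$ | $S_5$ | $S_6$ |
|---|---|---|---|---|---|---|---|
| red | $R(v,[0])$ | $R(v,k)$ | $R(v,k)$ | $R(v',k)$ | $R(v',k)$ | $R(v',[0])$ | $R(v',[0])$ |
| blue | $B(v,[0])$ | $B(v,[0])$ | $B(v,k)$ | $B(v,k)$ | $B(v',k)$ | $B(v',k)$ | $B(v',[0])$ |

The configuration $S_0=S_0(v)$ depends on $v$ only, and $S_6=S_0(v')$.

For $1\le p\le6$, the *move* $(v,j,p)$ is the set $T=S_{p-1}\cup S_p$ of $2n+3$ tokens. It starts at $S_{p-1}$ and ends at $S_p$. It exchanges an outgoing token $o$ for an incoming token $g$ of the same color. This color is *active*, and the other is *idle*. Let $\Pi(T)$ consist of $o$ and the idle word of $T$.

The move is *valid* if $j=j(v)$. Its cost is $c(T)=6\psi(v)+6-p$. We write $T-f$ for $T\setminus\{f\}$.

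**Proposition 5.** Let $T$ be a move.

(i) Every move that contains $\Pi(T)$ contains $T-g$.

(ii) If $f\in T\setminus\{o,g\}$, then $T$ is the only move that contains $T-f$.

(iii) Let $T$ be valid and $f\in T-o$. Every other valid move that contains $T-f$ has cost at least $c(T)+1$.

(iv) If $T$ is valid and no valid move starts at $T-o$, then $T-o=S_0(u)$ for a solution $u$.

**Proof.** Let $T=(v,j,p)$. We first prove (i). For $2\le p\le5$, the idle word occurs only in the moves $(v,j,p-1)$, $(v,j,p)$ and $(v,j,p+1)$. The first two contain $S_{p-1}=T-g$, and the third lacks $o$.

For $p=1$, the idle word occurs in the moves that start or end at $S_0(v)$, and in the moves $(v,j',2)$. The latter lack the red clock $[0]$, which is $o$.

For $p=6$, it occurs in the fifth and sixth moves leading to $v'$ and in the first moves leaving $v'$. Of these, only $(v,j,5)$ and $(v,j,6)$ contain the blue clock $k$, which is $o$. Both contain $S_5$.

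For (ii), note that $\{o,g\}$ is the only pair in $T$ consisting of two clocks of one color, or of two data tokens of one color with the same index. A move containing $T-f$ has the same pair, and this determines $j$ and the active color. If the pair consists of clocks, it gives $v_j$, and a remaining data token with index $j$ gives $p$. If it consists of data tokens, it gives $p$, and a remaining clock gives $v_j$. For each $i\ne j$, a remaining data token gives $v_i$.

In (iii) we may now assume $f=g$. A move containing a configuration starts or ends there, and each of $S_1,\dots,S_5$ determines $v$, $j$ and its own index. Hence $T$ is the only valid move starting at $T-g$. A valid move ending there is either $(v,j,p-1)$ or a sixth move from some $u$ with $\psi(u)\ge\psi(v)+1$. In both cases it is more expensive.

Statement (iv) is immediate from the table. □

### 3.2 THE FEASIBLE PORTFOLIOS

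Fix a *type* $\tau=(j,\beta,p)$. Take a circuit of AND and NOT gates that tests $j=j(v)$ and computes the binary digits of $6\psi(v)+6-p$. Give every input and every gate a variable in $[0,1]$. Impose the usual constraints: $u=1-u_1$ for a NOT gate, and

$$u\le u_1,\qquad u\le u_2,\qquad u\ge u_1+u_2-1$$

for an AND gate. Require also that $v_j=\beta$ and that the test has output 1. This defines a polytope $P_\tau$. If $v$ is integral, all gate variables take their correct values.

Following Balas (1998), let

$$P=\Big\{(\lambda_\tau,u_\tau)_\tau:\ \lambda_\tau\ge0,\ \sum_\tau\lambda_\tau=1,\ u_\tau\in\lambda_\tau P_\tau\Big\},$$

where the last condition stands for the homogenized inequalities of $P_\tau$. The description of $P$ has polynomial size. Every vertex belongs to a single type, and every valid move $T$ gives a vertex $y_T$.

On $P_\tau$, define the presence $z_e$ of a token $e$ as follows. For $i\ne j$ it is $v_i$ for the data tokens $(i,1)$ and $1-v_i$ for the data tokens $(i,0)$. For all other tokens it is 0 or 1, as the type prescribes. Let $\chi_e$ indicate that $e$ is the outgoing token of the type, and let $c$ be the cost computed from the digit variables.

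These functions extend linearly to $P$. Put $\delta_e=1-z_e$, and let $\Gamma$ be an integer of polynomial length with $0\le c\le\Gamma$ on $P$.

**Proposition 6.**

(i) There is a computable integer $\Delta$ of polynomial length such that, at every vertex of $P$, each $\delta_e$ is either 0 or at least $1/\Delta$.

(ii) A vertex at which $\delta$ vanishes on $2n+2$ tokens is $y_T$ for a valid move $T$ containing these tokens.

(iii) For every move $T$ and every $e\in T-g$, we have $\delta_e\le\sum_{f\in\Pi(T)}\delta_f$ on $P$.

**Proof.** Statement (i) follows from Cramer's rule and Hadamard's inequality.

For (ii), note that $\sum_ez_e=2n+3$. A fractional $v_i$ would put total presence 2 on four tokens with $z_e<1$, so the sum would be at least $2n+4$. Hence $v$ is integral, and the circuit is evaluated correctly.

For (iii), observe that $z$ is affine in $v$ on each $P_\tau$. It is thus always a convex combination of indicator vectors of moves, valid or not. Each of them satisfies the inequality by Proposition 5 (i). □

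If $P$ has $d-1$ coordinates, divide them by $d-1$ and put the rest of the budget into one more asset. This identifies $P$ with a polytope $X$ of portfolios, on which every affine function is a loss function. The given portfolio $x^0$ is the vertex of the first valid move from $v^0$.

### 3.3 THE SCENARIOS

Each token will be a scenario. We collect the tokens in one or two *windows*, each attached to a level $\alpha$ and a number $h$.

- *Case A: some $\gamma_\alpha$ is negative.* All tokens form one window at this level, with $h=2n+2$.
- *Case B: all $\gamma_\alpha\ge0$, and two of the $\theta_\alpha$ are nonzero.* The red and the blue tokens form one window each, at these two levels, with $h=n+1$.

These cases cover part (ii) of the Theorem. We take $N\ge Cd$ polynomially large, and such that all $\alpha N$ are integers. Note that $d$ does not depend on $N$. With a constant $M$ chosen below, let

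$$\omega_e=M\delta_e+\chi_e\in[0,M+1].$$

At $y_T$, this equals 1 for the outgoing token, 0 for the other tokens of $T$, and $M$ outside $T$.

Consider a window at level $\alpha$. Its tokens get the losses $\omega_e$ if $\theta_\alpha\ge0$, and $-\omega_e$ if $\theta_\alpha<0$. We assign consecutive positions to the window, so that the token with the $h$-th smallest $\omega_e$ stands at $m=m_\alpha$. For large $N$, all these positions and their neighbors lie within one pattern (2). The window then contributes to $\rho$ a linear function of $\omega$ plus

$$\kappa\cdot(\text{sum of the }h\text{ smallest }\omega_e)+\theta\cdot(h\text{-th smallest }\omega_e).\tag{7}$$

Here

$$\kappa=a-b=-\frac{\gamma_\alpha}{(1-\alpha)N},\qquad \theta=\begin{cases}w_m-a=\theta_\alpha&\text{if }\theta_\alpha\ge0,\\ b-w_m=|\theta_\alpha|-\kappa&\text{if }\theta_\alpha<0.\end{cases}$$

By (3), $\theta\ge0$.

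In case A we have $\kappa>0$, and we put $\eta=\kappa$. In case B both windows have $\kappa\le0$, and we let $\eta$ be the smaller of the two numbers $\theta/(2n+2)$. We take $N$ so large that both windows satisfy

$$(n+1)|\kappa|\le\eta/2.\tag{8}$$

In either case $\theta+\kappa>0$. This says that the boundary between the $h$ smallest $\omega_e$ and the rest of the window is a descent of $w$.

Summing over the windows $W$, put

$$\Theta=1+\sum_W\big(\theta_W+(2n+2)|\kappa_W|\big),\qquad K=2\Theta+1,\qquad M=\frac{2\Delta(K\Gamma+2\Theta+2)}{\eta}.$$

Fill every remaining position with a scenario of constant loss. Call each filler and each window a *block*. Some block has nonzero total weight. In case A this holds for a filler next to the window, because $a\ne b$. In case B it holds for either window when $N$ is large. By adding a suitable affine function to all losses of this block, we add $Kc$ to $\rho$ and cancel the linear functions that accompany (7).

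Next, add constants to the blocks so that their ranges on $P$ lie in the intended order, more than one unit apart. Finally, apply Proposition 1 with a rational $\varepsilon\le1/(16\Theta(M+1))$ of polynomial length. The resulting instance is in general position and is constructed in polynomial time. The last step replaces $\omega_e$ by a function $\tilde\omega_e$ with $|\tilde\omega_e-\omega_e|\le\varepsilon$.

A *selection* at $y$ is a set $S$ formed by taking, from each window, $h$ tokens with the smallest values $\tilde\omega_e(y)$. It has $2n+2$ elements. Define the convex function

$$\Phi_S=Kc+\sum_W\Big(\theta_W\max_{e\in S\cap W}\omega_e+\kappa_W\sum_{e\in S\cap W}\omega_e\Big),$$

and define $\tilde\Phi_S$ in the same way from $\tilde\omega$. Then $|\tilde\Phi_S-\Phi_S|\le\Theta\varepsilon$. Up to a fixed additive constant,

$$\rho(y)=\tilde\Phi_S(y)\qquad\text{for every selection }S\text{ at }y.\tag{9}$$

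Moreover, the term of $\Phi_S$ belonging to $W$ is at least $\eta\sum_{e\in S\cap W}\omega_e$. This is clear in case A. In case B, bound the maximum from below by the mean and use (8).

### 3.4 THE LOCAL MINIMIZERS

**Proposition 7.** Let $y\in P$ and $\rho(y)\le\rho(x^0)$.

(i) Any two selections at $y$ are contained in a common valid move.

(ii) If $y$ is a local minimizer, its selection is unique and equals $S_0(u)$ for a solution $u$ of FLIP.

**Proof.** Write $y$ as a convex combination of vertices of $P$. At $x^0$, the $h$ smallest $\omega_e$ in each window vanish. Hence every selection $S$ at $y$ satisfies

$$\eta M\sum_{e\in S}\delta_e(y)\le\Phi_S(y)\le K\Gamma+2\Theta\varepsilon\le K\Gamma+1 .$$

So $\sum_{e\in S}\delta_e(y)<1/(2\Delta)$. By Proposition 6 (i), more than half of the weight of the combination lies on vertices where $\delta$ vanishes on $S$. Two selections therefore share such a vertex, and (i) follows from Proposition 6 (ii).

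Now let $y$ be a local minimizer. By Proposition 2 there is no tie at a descent. Hence the selection $S$ is unique and remains the selection near $y$. By (9) and convexity, $y$ minimizes $\tilde\Phi_S$ on all of $P$.

By (i), $S=T-f$ for a valid move $T$. Suppose that $S$ is not of the asserted form. If $f$ is the outgoing token of $T$, then Proposition 5 (iv) gives a valid move starting at $S$, and we take that move instead. Thus we may assume $f\ne o$. In case B the token $f$ has the active color, since $S$ has $n+1$ tokens of each color. In both cases, therefore, $o$ and $f$ lie in the same window $W$. Let $\theta$ and $\kappa$ be its parameters.

We show that $y$ is close to $y_T$. In case A put

$$\ell=Kc+\theta\omega_o+\kappa\sum_{e\in S}\omega_e,\qquad\sigma=\sum_{e\in S}\delta_e .$$

In case B put

$$\ell=Kc+\theta\omega_o+\kappa\sum_{e\in(T-g)\cap W}\omega_e+\eta\sum_{e\in T\setminus W}\omega_e,\qquad\sigma=\sum_{e\in\Pi(T)}\delta_e .$$

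The affine function $\ell$ has the following three properties:

$$\ell(y_T)=\Phi_S(y_T)=Kc(T)+\theta+\kappa,\tag{10}$$

$$\ell(y)\le\Phi_S(y)+2\Theta\varepsilon,\tag{11}$$

$$\ell\ge Kc+\tfrac\eta2(M\sigma-1)\quad\text{on }P.\tag{12}$$

Equation (10) follows by substitution, and (11) and (12) are clear in case A.

Consider (11) in case B. If $f=g$, then $\ell\le\Phi_S$. Otherwise $g\in S$ and $f\notin S$, so $\omega_g(y)\le\omega_f(y)+2\varepsilon$. Since $\kappa\le0$, replacing $g$ by $f$ in the sum raises the value by at most $2|\kappa|\varepsilon$.

For (12) in case B, the second and fourth terms of $\ell$ add up to at least $\eta M\sigma$. By Proposition 6 (iii) and (8), the third term is at least

$$-(n+1)|\kappa|(M\sigma+1)\ge-\tfrac\eta2(M\sigma+1).$$

We now evaluate $\ell$ at the vertices, using $\eta\le\Theta$ and $\ell(y_T)\le Kc(T)+\Theta$.

- At a vertex with $\sigma>0$ we have $\sigma\ge1/\Delta$, and (12) gives $\ell\ge K\Gamma+\Theta+2$.
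- At a vertex with $\sigma=0$, the function $\delta$ vanishes on $T-f$ in case A, and on $T-g$ in case B. So the vertex is $y_{T'}$ for a valid move $T'$ containing that set. If $T'\ne T$, then Proposition 5 (iii) and (12) give $\ell\ge Kc(T)+\Theta+1$.

Thus $\ell\ge\ell(y_T)+1$ at every vertex other than $y_T$.

On the other hand, $\tilde\Phi_S(y)\le\tilde\Phi_S(y_T)$. Together with (10) and (11), this gives $\ell(y)\le\ell(y_T)+4\Theta\varepsilon$. The vertices other than $y_T$ therefore carry weight at most $4\Theta\varepsilon$, and

$$|\omega_e(y)-\omega_e(y_T)|\le4\Theta\varepsilon(M+1)\le\tfrac14\qquad\text{for all }e .$$

In particular $\omega_o(y)\ge3/4$ and $\omega_f(y)\le1/4$, so that $\tilde\omega_o(y)>\tilde\omega_f(y)$. This is impossible, because $o$ is selected, $f$ is not, and both lie in the same window. □

**Proof of part (ii) of the Theorem.** By Proposition 7 (ii), a solution of FLIP can be read off from any solution of the constructed instance. Together with Proposition 3, this proves PLS-completeness.

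For the second statement, let $\psi(v)$ be the number of words that follow $v$ in the reflected Gray code. Let $j(v)$ be the bit that the code changes next. The valid moves then form a single chain of length $6(2^n-1)$. By Proposition 5, two valid moves with $2n+2$ common tokens are equal or consecutive in this chain.

Consider a polygonal path as in the Theorem. The losses are affine on each segment, so the segment splits into at most $N^2$ pieces with a constant order of the losses in their interiors. For each piece choose a selection that is valid on the whole closed piece.

By Proposition 7 (i), the selections of two successive pieces lie in a common valid move. The first selection lies in the first move of the chain. By Proposition 7 (ii), the last selection lies in the last move. Each piece therefore advances by at most one place along the chain, and there are at least $6(2^n-1)-1\ge2^n$ pieces. Hence the path has at least $2^n/N^2$ segments. □
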